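\documentclass[aps,prx,onecolumn,notitlepage,longbibliography]{revtex4-1}
\usepackage{amsmath,amssymb,bbm}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Rec}{\mathcal{R}}
\newcommand{\Pas}{\mathcal{Q}}

\begin{document}
\title{Exact Message Passing for Multiple Interacting Spreading Processes on Trees:\\ Algorithms and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Diseases and opinions that share a network alter each other's chances of transmission, which makes their spread hard to forecast even on a tree. We derive dynamic message-passing equations for any fixed number $q$ of collaborative susceptible-infected processes in discrete time, with independent initial statuses. They are exact on trees and give all marginals up to time $T$ in $O(|E|T^q)$ arithmetic operations, whatever the degrees. This is new already for $q=2$: we show that the low-complexity equations of Sun, Saad and Lokhov omit a feedback along edges and can fail on a path of three nodes. The construction extends to a class of unidirectional models with product-form transition rules. For $q\ge2$ the exponent $q$ is optimal in two senses. Every exact scheme with smooth real-valued messages must send $\Omega(T^q)$ numbers across an edge of some tree of maximum degree three. For time-dependent transmission probabilities, the Strong Exponential Time Hypothesis excludes a smaller exponent for any algorithm that computes the marginals to high precision. For two mutually exclusive processes with ties resolved by resampling, we reduce the exact cost on trees from $O(T^{2d})$ to $O(d^2 3^dT)$ per node of degree $d$, and prove NP-hardness on stars with time-dependent probabilities.
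\end{abstract}
\maketitle

\section{Introduction}

A contact network seldom carries only one contagion. A pathogen may make its host more vulnerable to a second one, as HIV does for tuberculosis, while a person who has adopted one opinion may be closed to its rival. Such interactions can change the nature of an outbreak~\cite{Cai}. Both \emph{forecasting} and \emph{control} then rest on one computation: finding the probability that a given node has a given status at a given time. On general graphs this is NP-hard even for one epidemic~\cite{Shapiro}. Message-passing methods therefore aim at equations that are exact on trees and cheap enough to run on any sparse network.

For a single epidemic, Dynamic Message-Passing (DMP) equations achieve this in $O(|E|T)$ operations, for a graph with edge set $E$ observed during $T$ steps~\cite{KN,LMOZ}. Lokhov, M\'ezard and Zdeborov\'a~\cite{LMZ} showed how to obtain such equations for unidirectional models from Dynamic Belief Propagation (DBP) on trajectories~\cite{KM}. The cost rises when a node can make $h>1$ successive transitions that depend on its neighbors. A table of the $h$ transition times of a node, given the $h-1$ relevant transition times of a neighbor, has of order $T^{2h-1}$ entries. The equations of Ref.~\cite{LMZ} for rumor spreading, where $h=2$, use such conditional trajectory messages. That paper closes by asking whether the complexity of its equations can be reduced or proved minimal.

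The work closest to ours is that of Sun, Saad and Lokhov~\cite{SSL} on two interacting susceptible-infected (SI) processes. For mutually exclusive processes they give exact DBP equations of cost $O(T^{2d})$ at a node of degree $d$. For collaborative processes they give DMP equations of cost $O(|E|T^2)$, stated to be exact on trees. We show in Sec.~\ref{sec:collab} that the latter equations are not exact. They neglect that a node can pass one infection to a neighbor and thereby hasten the return of the other.

Other studies address different questions. References~\cite{Min,Mann} concern the final sizes of interacting outbreaks. Matrix-product belief propagation~\cite{Crotti} treats general dynamics, often at a cost linear in the degree, but truncates its messages. Tensor-network DMP~\cite{Ye} accounts for loops in a single epidemic. Reference~\cite{CDR} proposes differential equations for averages over random trees in continuous time, whereas we consider a single heterogeneous instance in discrete time.

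\emph{Our first contribution is a closed system of DMP equations that is exact on trees and costs $O(|E|T^h)$ for every product-form model of height $h$}, as defined in Sec.~\ref{sec:model}. The class contains $q$ collaborative SI processes ($h=q$) and rumor spreading ($h=2$). We keep the dependence of a message on the trajectory of its receiver, but never tabulate a pair of trajectories. Two ingredients are borrowed. Writing an infection probability as a difference of products over neighbors is standard~\cite{Altarelli,LMZ,SSL}. First-order recurrences were used by \v{S}ingliar and Dash~\cite{SD} to sum over one transition time per node in directed trees. The new step is an order of summation for several interleaved transition times that never needs more time indices than a single trajectory has.

\emph{Our second contribution is to show that the exponent cannot be lowered for $q\ge2$ collaborative processes.} One bound is unconditional and concerns the number of smooth real-valued messages. It applies Abelson's rank method~\cite{Abelson} to a tree built for the purpose. The other concerns the running time of any high-precision algorithm, and assumes time-dependent probabilities and the Strong Exponential Time Hypothesis. In these senses we answer the question of Ref.~\cite{LMZ} for the product-form class. We also treat the competitive model of Ref.~\cite{SSL}, which lies outside this class, in time linear in $T$.

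Section~\ref{sec:model} presents the models and the equations. Section~\ref{sec:lower} states the lower bounds, Sec.~\ref{sec:opt} draws a consequence for optimization, and Sec.~\ref{sec:summary} lists what remains open. The derivations are given in the Appendices.

\section{Model and Dynamic Message-Passing Equations}
\label{sec:model}

Let $G=(V,E)$ be a connected graph with $N\ge2$ nodes. Node $i$ has neighbors $\partial i$, degree $d_i$, and a status $\sigma_i(t)$ in a finite set $\Sigma$. The initial statuses are independent. At each step the nodes update independently given the current configuration, and $i$ moves from $\sigma$ to $\sigma'$ with probability $W_i^t(\sigma'|\sigma,\sigma_{\partial i})$. We seek the marginals $P^i_\sigma(t)=\Prob(\sigma_i(t)=\sigma)$ for $t\le T$.

A model has \emph{product form} if $\Sigma$ splits into a nonempty set $\Rec$ of \emph{receptive} statuses and a set $\Pas$ of \emph{passive} statuses with the following properties.
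\begin{enumerate}
\item[(P1)] For $\sigma\in\Pas$, the probability $W_i^t(\sigma'|\sigma,\sigma_{\partial i})=w_i^t(\sigma,\sigma')$ does not depend on the neighbors, and it vanishes for $\sigma'\in\Rec$.
\item[(P2)] There is a finite set of \emph{arcs} $e$, each with a tail $e^-\in\Rec$ and a head $e^+\in\Sigma$, such that for $\sigma\in\Rec$
\begin{equation}
W_i^t(\sigma'|\sigma,\sigma_{\partial i})=\sum_{e:\,e^-=\sigma,\,e^+=\sigma'}c_i^t(e)\prod_{k\in\partial i}g_{ki}^t(e,\sigma_k).
\label{eq:product}
\end{equation}
Parallel arcs are allowed, and the given real numbers $c$ and $g$ may have either sign.
\item[(P3)] Every receptive status has exactly one loop. The other arcs, called \emph{jumps}, form no directed cycle.
\end{enumerate}
Thus the probability of staying in a receptive status is a single product over neighbors, while the probability of a change may be a sum of several. The \emph{height} $h$ is the largest number of receptive statuses on a directed path of jumps. The susceptible-infected-recovered model has $h=1$. The rumor model of Ref.~\cite{LMZ}, in which recovery is also triggered by neighbors, has $h=2$. Constants in $O(\cdot)$ depend only on the statuses and arcs, and not on the degrees.

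\subsection{From Dynamic Belief Propagation to Closed Equations}

Suppose first that $G$ is a tree. The \emph{branch} of $k\to i$ is the component of $k$ after the edge $ki$ is deleted. For a sequence of statuses $y$, the \emph{cavity process} runs on this branch, with node $k$ reading $y(s)$ in place of $\sigma_i(s)$. We denote its law by $\Prob_y^{k\to i}$ and its expectation by $\Ex_y^{k\to i}$. Its law up to time $t$ depends only on $y(0),\dots,y(t-1)$. We use the DBP equations~\cite{KM,LMZ} in the following form.

\begin{fact}[Factorization over branches]
\label{fact:dbp}
On a tree, for any sequence of statuses $x(0),\dots,x(t)$,
\begin{equation}
\Prob\big(\sigma_k(s)=x(s)\text{ for }s\le t\big)=P^k_{x(0)}(0)\;\Ex\prod_{s<t}W_k^s\big(x(s+1)\,|\,x(s),\sigma_{\partial k}(s)\big),
\end{equation}
where on the right the histories $\sigma_l$, $l\in\partial k$, are independent with laws $\Prob_x^{l\to k}$. The same formula holds for $\Prob_y^{k\to i}$ when the history $\sigma_i$ is fixed to $y$.
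\end{fact}

We index the messages by walks along arcs. A walk $\omega$ of length $t$ consists of an initial status $\omega(0)\in\Rec$ and consecutive arcs $\omega_0,\dots,\omega_{t-1}$, where $\omega_s$ leads from $\omega(s)$ to $\omega(s+1)$. Let $\Omega_t$ be the set of these walks, and let $\Lambda_t\subseteq\Omega_t$ consist of those with $\omega(t)\in\Rec$. The elements of $\Omega_{t+1}$ are the extensions $\omega e$ with $\omega\in\Lambda_t$ and $e^-=\omega(t)$. For $\omega,\eta\in\Omega_t$ and arcs $e,f$, put
\begin{align}
C_i(\omega)&=P^i_{\omega(0)}(0)\prod_{s<t}c_i^s(\omega_s),\nonumber\\
K_{ki}^s(e,f)&=g_{ki}^s(e,f^-)\,g_{ik}^s(f,e^-),\qquad
\Psi_{ki}(\omega,\eta)=\prod_{s<t}K_{ki}^s(\omega_s,\eta_s).
\end{align}
The two factors of $K_{ki}^s$ describe the action of $k$ on $i$ and the action of $i$ on $k$.

The DMP equations make sense on any graph. Start from $\phi^{k\to i}(\omega,\sigma)=P^k_\sigma(0)$ for $\omega\in\Lambda_0$. For $t=0,\dots,T-1$, compute in turn
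\begin{align}
\theta^{k\to i}(\omega e)&=\sum_{\sigma\in\Sigma}g_{ki}^t(e,\sigma)\,\phi^{k\to i}(\omega,\sigma),
\label{eq:theta}\\
m^{k\to i}(\eta f)&=C_k(\eta f)\prod_{l\in\partial k\setminus i}\theta^{l\to k}(\eta f),
\label{eq:m}\\
\phi^{k\to i}(\omega e,\sigma')&=\sum_{\sigma\in\Pas}g_{ki}^t(e,\sigma)\,w_k^t(\sigma,\sigma')\,\phi^{k\to i}(\omega,\sigma)\nonumber\\
&\quad+\sum_{f:\,f^+=\sigma'}K_{ki}^t(e,f)\sum_{\eta\in\Lambda_t:\,\eta(t)=f^-}\Psi_{ki}(\omega,\eta)\,m^{k\to i}(\eta f),
\label{eq:phi}\\
P^i_{\sigma'}(t+1)&=\sum_{\sigma\in\Pas}w_i^t(\sigma,\sigma')P^i_\sigma(t)
+\sum_{\omega e\in\Omega_{t+1}:\,e^+=\sigma'}C_i(\omega e)\prod_{k\in\partial i}\theta^{k\to i}(\omega e).
\label{eq:P}
\end{align}
Equations~\eqref{eq:theta} and~\eqref{eq:m} are evaluated on $\Omega_{t+1}$, and Eq.~\eqref{eq:phi} for $\omega e\in\Lambda_{t+1}$.

\begin{theorem}[Exact DMP equations]
\label{thm:main}
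For a product-form model of height $h$ on any graph, Eqs.~\eqref{eq:theta}--\eqref{eq:P} can be iterated up to time $T$ with $O(|E|T^h)$ additions and multiplications and a working memory of $O(|E|T^{h-1})$ numbers. The computed value $P^i_\sigma(t)$ is the true marginal whenever the nodes within distance $t$ of $i$ induce a tree. In particular, all marginals are exact on trees.
\end{theorem}

Fact~\ref{fact:dbp} and exactness are proved in Appendix~\ref{app:exact}. Evaluating the inner sum of Eq.~\eqref{eq:phi} term by term would involve of order $T^{2h-1}$ terms per edge. Appendix~\ref{app:fast} reduces its cost to $O(T^h)$.

\subsection{Mutually Exclusive Competitive Processes}

Let $\Sigma=\{S,A,B\}$, with $A$ and $B$ absorbing. For a susceptible node $i$, the probabilities of receiving no $A$ signal and no $B$ signal at step $t$ are
\begin{equation}
\pi_A=\prod_{k\in\partial i}\big(1-\alpha^A_{ki}(t)\ind[\sigma_k(t)=A]\big),\qquad
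\pi_B=\prod_{k\in\partial i}\big(1-\alpha^B_{ki}(t)\ind[\sigma_k(t)=B]\big).
\end{equation}
If simultaneous signals are resolved by a coin toss, the node stays susceptible with probability $\pi_A\pi_B$, and its other transition probabilities are linear combinations of $1$, $\pi_A$, $\pi_B$ and $\pi_A\pi_B$. Theorem~\ref{thm:main} then applies with $h=1$.

Reference~\cite{SSL} instead resamples the signals until there is no tie. Taking all transmission probabilities smaller than one, this gives
\begin{equation}
\big(W(S|S),\,W(A|S),\,W(B|S)\big)=\frac{\big(\pi_A\pi_B,\ (1-\pi_A)\pi_B,\ \pi_A(1-\pi_B)\big)}{\pi_A+\pi_B-\pi_A\pi_B}.
\label{eq:resample}
\end{equation}
The probability of staying is no longer a product over neighbors. The degree can nevertheless be removed from the exponent of $T$.

\begin{theorem}[Competition with resampling]
\label{thm:comp}
(a) On a tree, all marginals of the model~\eqref{eq:resample} up to time $T$ can be computed exactly with $O\big(T\sum_i d_i^2\,3^{d_i}\big)$ arithmetic operations.

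(b) With time-dependent transmission probabilities in $\{0,1/2\}$, computing $P^i_S(T)$ exactly at the center of a star is NP-hard. Under the Exponential Time Hypothesis it cannot be done in time $2^{o(N)}T^{O(1)}$.
\end{theorem}

The Exponential Time Hypothesis (ETH) states that, for some $\delta>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{\delta n})$~\cite{IP,IPZ}. The equations and the proof are in Appendix~\ref{app:comp}. In the hard instances each update depends on only two neighbors, so its probabilities are sums of boundedly many products. Hence the single-loop requirement in (P3) cannot simply be dropped.

\subsection{Collaborative Processes}
\label{sec:collab}

For $q$ collaborative SI processes, the status of a node is the set $X\subseteq[q]=\{1,\dots,q\}$ of processes that it carries. At step $t$, a node $k$ carrying process $a$ transmits it to a neighbor $i$ of status $X\not\ni a$ with probability $\alpha_{ki}^{a|X}(t)$. All transmissions are independent. The probabilities are arbitrary, so one process may either help or hinder another. For $q=2$ and time-independent probabilities this is the model of Ref.~\cite{SSL}, with $\alpha^A=\alpha^{A|\emptyset}$, $\alpha^B=\alpha^{B|\emptyset}$, $\alpha^{AB}=\alpha^{A|\{B\}}$ and $\alpha^{BA}=\alpha^{B|\{A\}}$.

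The collaborative DMP equations of Ref.~\cite{SSL} rest on the ``simplified DBP equations'' in its Appendix~A. These replace each message $k\to i$ by its value when $i$ remains susceptible forever. The replacement is valid when $i$ stops reacting to its neighbors after its first transition, as in the competitive model. It is not valid here.

To see this, take the path $1$--$2$--$3$ with initial statuses $A$, $S$, $B$, and with $\alpha^B$ and $\alpha^{BA}$ the same on all edges. Node~2 acquires $B$ at time~1 with probability $\alpha^B$, and at time~2 with probability
\begin{equation}
\mu=(1-\alpha^B)\big[(1-\alpha^A_{12})\alpha^B+\alpha^A_{12}\alpha^{BA}\big].
\end{equation}
Node~1 therefore carries $B$ at time~3 with probability $\alpha^B[1-(1-\alpha^{BA})^2]+\mu\,\alpha^{BA}$. If node~1 is held susceptible in the message $2\to1$, node~2 never receives $A$, and $\mu$ is replaced by $(1-\alpha^B)\alpha^B$. The resulting error is
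\begin{equation}
\alpha^A_{12}\,(1-\alpha^B)\,\alpha^{BA}\,(\alpha^{BA}-\alpha^B).
\end{equation}
Indeed, the equations in Appendix~D of Ref.~\cite{SSL} compute the marginals of node~1 without using $\alpha^A_{12}$ at all. The error is of first order in the interaction strength. It equals one for $\alpha^A_{12}=\alpha^{BA}=1$ and $\alpha^B=0$, a case that Ref.~\cite{SSL} regards as a failure of its approximate equations only. In Eq.~\eqref{eq:phi}, the missing feedback is carried by the factor $g_{ik}$ in $K_{ki}$.

To apply Theorem~\ref{thm:main}, let $\pi_a=\prod_{k\in\partial i}\big(1-\alpha_{ki}^{a|X}(t)\ind[a\in\sigma_k]\big)$ for $a\notin X$. The transition from $X$ to $X'\supseteq X$ has probability $\prod_{a\notin X'}\pi_a\prod_{a\in X'\setminus X}(1-\pi_a)$. Expanding the second product gives Eq.~\eqref{eq:product} with $\Pas=\{[q]\}$, one arc $e=(X,X',U)$ for every $U\subseteq X'\setminus X$, and
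\begin{equation}
c_i^t(e)=(-1)^{|U|},\qquad
g_{ki}^t(e,\sigma_k)=\prod_{a\in U\cup([q]\setminus X')}\big(1-\alpha_{ki}^{a|X}(t)\ind[a\in\sigma_k]\big).
\end{equation}
The only loop at $X$ is $(X,X,\emptyset)$, and the height is $q$. This proves the first sentence of the next theorem. The second is proved in Appendix~\ref{app:fast}.

\begin{theorem}[Collaboration of $q$ processes]
\label{thm:collab}
For fixed $q$, all marginals of $q$ collaborative SI processes on a tree up to time $T$ can be computed exactly with $O(|E|T^q)$ arithmetic operations. For rational parameters of at most $b$ bits, they can be computed to additive error $2^{-b}$ in time $T^q(N+b+\log T)^{O(1)}$.
\end{theorem}

\section{Lower Bounds for Inference in Collaborative Spreading}
\label{sec:lower}

\subsection{Size of the Messages}

Cut a tree along one edge. Each side knows its own initial probabilities and transmission probabilities, and both know those of the cut edge. A \emph{smooth scheme} exchanges real numbers $z_1,\dots,z_n$ across the cut, in a fixed order and in either direction. Each $z_j$ is a $C^2$ function of the sender's parameters and of $z_1,\dots,z_{j-1}$. At the end, each side outputs the marginals of its nodes for $t\le T$ as $C^2$ functions of its parameters and of $z_1,\dots,z_n$.

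We call the scheme \emph{exact} if the outputs are correct on some nonempty open set of parameter values. This allows divisions and any amount of local computation. Equations~\eqref{eq:theta}--\eqref{eq:P} form an exact scheme with $n=O(T^q)$, since only the values of $\theta$ need to cross an edge.

\begin{theorem}[Number of messages]
\label{thm:messages}
Let $q\ge2$, $\ell=\lceil q\log_2(T+1)\rceil$ and $T\ge2\ell+q$. There is a tree of maximum degree three with an edge across which every exact smooth scheme for $q$ collaborative SI processes, with time-independent transmission probabilities, exchanges at least
\begin{equation}
\binom{T-2\ell}{q}-2
\end{equation}
real numbers. For fixed $q$ and $T\to\infty$, this is $(1-o(1))\,T^q/q!$.
\end{theorem}

The proof is in Appendix~\ref{app:messages}. In particular, no smooth closure with a bounded number of scalar messages per edge and time step is exact on all trees for two collaborative processes. The approximate equations of Ref.~\cite{SSL} are of this kind, so they cannot be made exact while keeping their size.

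\subsection{Running Time}

The Strong Exponential Time Hypothesis (SETH) states that for every $\delta>0$ there is a $k$ such that $k$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\delta)n})$~\cite{IP}. It yields a bound that is not restricted to message passing.

\begin{theorem}[Exponent of the time horizon]
\label{thm:seth}
Assume SETH, and fix $q\ge2$ and $\varepsilon>0$. Consider $q$ collaborative SI processes on a star, with time-dependent rational parameters of at most $b$ bits. No algorithm computes the marginals of the center for all $t\le T$ to additive error $2^{-b}$ in time $T^{q-\varepsilon}(N+b+\log T)^{O(1)}$.
\end{theorem}

This matches the exponent in Theorem~\ref{thm:collab}, although the input and the output contain only $O(NT)$ numbers. The proof is in Appendix~\ref{app:seth}. The theorem does not restrict Monte Carlo estimation at low precision, whose cost is exponential in $b$.

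\section{DMP-based Optimization}
\label{sec:opt}

The seeding and vaccination methods of Refs.~\cite{LS,SSL} optimize a linear combination of marginals by running DMP equations forward and their adjoint equations backward. For interacting processes, Ref.~\cite{SSL} does this with approximate equations.

By the Baur--Strassen theorem~\cite{BS}, if a polynomial can be evaluated with $s$ additions, subtractions and multiplications, then all its first partial derivatives can be evaluated with $O(s)$ such operations. Our equations use no other operations. For $q$ collaborative processes on a tree, any linear combination of the marginals can therefore be evaluated exactly in $O(|E|T^q)$ operations, together with its gradient in all initial and transmission probabilities. We make no claim that a gradient method finds the global optimum.

\section{Summary and future work}
\label{sec:summary}

A node that still reacts to its neighbors after its first transition needs messages that depend on its own past. For product-form models of height $h$, this dependence can be handled exactly on trees in $O(|E|T^h)$ operations. For $q\ge2$ collaborative processes, the worst-case number of smooth messages across an edge is $\Theta(T^q)$. Under SETH, $q$ is also the best exponent of $T$ in the running time at high precision when the probabilities may depend on time.

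Several questions remain. Both running-time lower bounds use time-dependent probabilities, and we do not know whether they hold for constant ones. The exponent $h$ is optimal for the class as a whole, but particular models such as rumor spreading might admit a smaller one. Our constants grow at least exponentially with $q$. Finally, we have neither bounded nor measured the error of the equations in the presence of short loops.

\appendix

\section{Exactness of the DMP Equations}
\label{app:exact}

\subsection{Proof of Fact~\ref{fact:dbp}}

The probability of a history of the whole tree is the product of all initial probabilities and all transition probabilities. Fix the history of $k$ to be $x$. The factors that belong to the nodes in the branch of $l\to k$ then form the probability of the history of that branch under $\Prob_x^{l\to k}$. The branches are disjoint, and the remaining factors are those of $k$. Summing over the histories of the branches gives the formula. The same argument applies within the branch of $k\to i$, with $\sigma_i$ fixed to $y$.

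\subsection{Trees}

In a subscript, let a walk stand for its sequence of statuses. Define
\begin{align}
\theta^{k\to i}(\omega)&=\Ex^{k\to i}_\omega\prod_{s<t}g_{ki}^s(\omega_s,\sigma_k(s)), &&\omega\in\Omega_t,
\label{eq:thetadef}\\
\phi^{k\to i}(\omega,\sigma)&=\Ex^{k\to i}_\omega\Big[\ind[\sigma_k(t)=\sigma]\prod_{s<t}g_{ki}^s(\omega_s,\sigma_k(s))\Big], &&\omega\in\Lambda_t,
\label{eq:phidef}
\end{align}
and define $m^{k\to i}$ by Eq.~\eqref{eq:m}. These quantities have the prescribed initial values. Since Eqs.~\eqref{eq:theta}--\eqref{eq:P} are an explicit recursion, it suffices to show that these quantities and the true marginals satisfy it.

The law of $\sigma_k(0),\dots,\sigma_k(t)$ is the same under $\omega$ and under $\omega e$. Splitting the expectation $\theta^{k\to i}(\omega e)$ according to $\sigma_k(t)$ gives Eq.~\eqref{eq:theta}.

Split $\phi^{k\to i}(\omega e,\sigma')$ in the same way. If $\sigma_k(t)=\sigma$ is passive, the next status has law $w_k^t(\sigma,\cdot)$ regardless of the past. These terms give the first sum in Eq.~\eqref{eq:phi}.

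If $\sigma_k(t)$ is receptive, then by (P1) so are all earlier statuses of $k$. Fix such a history $x(0),\dots,x(t+1)$. Apply Fact~\ref{fact:dbp} and expand each of the $t+1$ transition probabilities by Eq.~\eqref{eq:product}. A choice of one arc at every step is a walk $\eta f\in\Omega_{t+1}$ with status sequence $x$. For each choice the integrand is a product over the independent branches, and the branch of $l\to k$ contributes $\theta^{l\to k}(\eta f)$. Hence
\begin{equation}
\Prob_{\omega e}^{k\to i}(\sigma_k=x)=\sum_{\eta f\text{ with statuses }x}m^{k\to i}(\eta f)\;g_{ik}^t(f,e^-)\prod_{s<t}g_{ik}^s(\eta_s,\omega_s^-).
\end{equation}
In $\phi^{k\to i}(\omega e,\sigma')$ this history has weight $g_{ki}^t(e,f^-)\prod_{s<t}g_{ki}^s(\omega_s,\eta_s^-)$. Multiplying by the weight turns the summand into $K_{ki}^t(e,f)\Psi_{ki}(\omega,\eta)m^{k\to i}(\eta f)$. Summing over all such $x$ with $x(t+1)=\sigma'$ gives the second sum in Eq.~\eqref{eq:phi}.

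For Eq.~\eqref{eq:P}, split the event $\sigma_i(t+1)=\sigma'$ according to $\sigma_i(t)$. The passive statuses give the first sum. The same expansion of Fact~\ref{fact:dbp}, now with all branches at $i$ present, gives the second.

\subsection{Graphs with Loops}

Call $c_i$, $w_i$ and $(g_{ki})_{k\in\partial i}$ the \emph{rule} of node $i$. By induction on $s$, the computed $\phi^{k\to i}$ on $\Lambda_s$ involves only $g_{ki}$, the rules of nodes at distance less than $s$ from $k$, and the initial laws of nodes at distance at most $s$ from $k$. The computed $P^i_\sigma(t)$ thus involves only the rules at distance less than $t$ from $i$ and the initial laws at distance at most $t$. The same is true of the real marginal.

Neither value changes if we delete all nodes at distance greater than $t$ and make the nodes at distance $t$ keep their initial status. The latter rule has product form: take $c=g=1$ on loops, $c=0$ on jumps, and $w$ equal to the identity. If the remaining graph is a tree, the two values coincide by the previous subsection.

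\section{Computational Complexity of the DMP Equations}
\label{app:fast}

\subsection{Summation over Interleaved Jump Times}

A walk in $\Lambda_t$ has at most $r=h-1$ jumps. By (P3) it is determined by its initial status, its sequence of jumps and their times. Consequently $|\Lambda_t|$ and $|\Omega_{t+1}|$ are $O((t+1)^r)$.

\begin{fact}[Fast summation]
\label{fact:fast}
Let $r\ge1$ and $t\ge1$. Given numbers $K^s(e,f)$ for $s<t$ and a function $v$ on $\Lambda_t$, all the values
\begin{equation}
u(\omega)=\sum_{\eta\in\Lambda_t}v(\eta)\prod_{s<t}K^s(\omega_s,\eta_s),\qquad\omega\in\Lambda_t,
\end{equation}
can be computed with a total of $O(t^r)$ additions and multiplications.
\end{fact}

\emph{Proof.} The \emph{pattern} of a pair $(\omega,\eta)$ consists of the two initial statuses, the two sequences of jumps, and the relative order of all jump times, including ties. The number of patterns is bounded independently of $t$. It suffices to compute the contribution of one pattern.

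Let $x_1<\dots<x_n$ be the steps at which at least one of the walks jumps. If $n=0$, there is a single term, which costs $O(t)$. Otherwise let $I$ and $J$ be the sets of indices $p$ such that $\omega$, respectively $\eta$, jumps at step $x_p$. Then $I\cup J=\{1,\dots,n\}$ and $|I|,|J|\le r$.

Between $x_p$ and $x_{p+1}$ both walks follow loops determined by the pattern. Let $\kappa_p(s)$ be the value of $K^s$ on these two loops, and put
\begin{equation}
L_p(x,y)=\ind[x<y]\prod_{x<s<y}\kappa_p(s).
\end{equation}
Let $a_p(x)$ be the value of $K^x$ on the two arcs used at step $x_p$. Include in $a_1(x)$ the product over the steps before $x$, and in $a_n(x)$ the product over the steps after $x$. Each $a_p$ can be tabulated in $O(t)$ operations. We need, for every $x_I=(x_p)_{p\in I}$, the sum
\begin{equation}
\sum_{x_{J\setminus I}}v(x_J)\prod_{p=1}^na_p(x_p)\prod_{p=1}^{n-1}L_p(x_p,x_{p+1}).
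\label{eq:chain}
\end{equation}
All variables range over $\{0,\dots,t-1\}$, and $v(x_J)$ is set to zero unless $x_J$ is increasing.

We maintain a table $F(x_D)$ for a set $D$ of \emph{open} indices, starting from $D=J$ and $F=v$. The indices in $I\setminus D$ are \emph{waiting}. Those in $D\setminus I$ remain to be summed. As soon as all arguments of a factor $a_p$ or $L_p$ are open, we multiply that factor into $F$. Tabulating $L_p$ costs $O(t^2)$, but is needed only when $|D|\ge2$, so this multiplication costs $O(t^{|D|})$.

We preserve three properties. First, $|D|\le r$. Second, every factor not yet used has a waiting argument, and has no argument that has already been summed. Third, the sum of $F$ times the unused factors over $x_{D\setminus I}$ equals~\eqref{eq:chain}. While $D\setminus I$ is nonempty, choose $p\in D\setminus I$ with the fewest waiting indices among $p-1$ and $p+1$, and proceed as follows.

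\emph{No waiting neighbor.} No unused factor involves $x_p$. Sum $F$ over $x_p$ and remove $p$ from $D$.

\emph{One waiting neighbor.} Suppose it is $p+1$. The only unused factor that involves $x_p$ is $L_p$. With the other coordinates fixed, replace $F$ by $F'(y)=\sum_xF(x)L_p(x,y)$, using
\begin{equation}
F'(0)=0,\qquad F'(y+1)=\kappa_p(y)F'(y)+F(y).
\end{equation}
This replaces $p$ by $p+1$ in $D$, at cost $O(t^{|D|})$. If the waiting neighbor is $p-1$, run the corresponding recurrence backward in time.

\emph{Two waiting neighbors.} By the choice of $p$, every index in $D\setminus I$ has two waiting neighbors. Their right neighbors and the left neighbor of the smallest one are all distinct. Hence $|I\setminus D|\ge|D\setminus I|+1$, which means that $|D|\le|I|-1\le r-1$. We may therefore open one waiting neighbor of $p$, by copying $F$ along the new coordinate.

When $D\subseteq I$, open the remaining waiting indices. The table then equals~\eqref{eq:chain}. Every move costs $O(t^r)$ and decreases $|I\setminus D|+|D\setminus I|$, so there are at most $2r$ moves. \hfill$\square$

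\subsection{Operation Count}

Consider step $t$. Each $C_k(\eta f)$ is obtained from $C_k(\eta)$ by one multiplication. For a fixed walk, the $d_k$ products in Eq.~\eqref{eq:m} are obtained from prefix and suffix products in $O(d_k)$ operations altogether. Apart from the inner sum of Eq.~\eqref{eq:phi}, the step therefore costs $O(|E|(t+1)^{h-1})$.

For $h\ge2$ and $t\ge1$, apply Fact~\ref{fact:fast} once for each directed edge and each arc $f$, with $v(\eta)=m^{k\to i}(\eta f)$ if $\eta(t)=f^-$ and $v(\eta)=0$ otherwise. For $t=0$ the inner sums have bounded size. For $h=1$, the set $\Lambda_t$ contains only constant walks, and we keep the boundedly many values of $\Psi_{ki}$ as running products.

In every case the step costs $O(|E|(t+1)^{h-1})$, and it uses only the model parameters and the tables of the preceding step. Summing over $t<T$ completes the proof of Theorem~\ref{thm:main}.

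\subsection{Finite Precision}

Consider the collaborative model on a tree, and multiply out the computation as a polynomial in the numbers $c$, $g$, $w$ and $P(0)$. All of these have modulus at most one. The procedure of Fact~\ref{fact:fast} produces each term of its sum once, and no other terms.

Let $M_k$ bound the number of monomials in any $\phi^{k\to i}$. There is only one passive status, so Eqs.~\eqref{eq:theta}--\eqref{eq:phi} allow us to take $M_k\le1+O(T^q)\prod_{l\in\partial k\setminus i}(2^qM_l)$. Each marginal is therefore a sum of $(2T)^{O(N)}$ monomials. Each node contributes $O(T)$ factors to a monomial, so the degrees are $O(NT)$.

In floating-point arithmetic with $B$-bit mantissas, rounding multiplies each monomial by factors $1+\delta$ with $|\delta|\le2^{1-B}$. The number of these factors is at most of the order of its degree times the number of operations, which is $(NT)^{O(1)}$. Thus $B=b+O(N\log(2T))$ gives an additive error of at most $2^{-b}$. The exponents need only $O(\log(NTB))$ bits. This completes the proof of Theorem~\ref{thm:collab}.

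\section{Exact Equations and Hardness for Competitive Processes}
\label{app:comp}

\subsection{Proof of Theorem~\ref{thm:comp}(a)}

Consider the cavity process on the branch of $k\to i$ with $i$ held susceptible. Let $p^{k\to i}(t)$ be the probability that $k$ is susceptible at time $t$. For $\sigma\in\{A,B\}$, let $\mu_\sigma^{k\to i}(t)$ be the probability that $k$ first has status $\sigma$ at time $t$. At $t=0$ these are the initial probabilities. Define $3\times3$ matrices by
\begin{equation}
M_k^t(S,S)=M_k^t(\sigma,\sigma)=1,\qquad M_k^t(S,\sigma)=\mu_\sigma^{k\to i}(t)\qquad(\sigma\in\{A,B\}),
\end{equation}
with all other entries zero. Since $k$ changes status at most once, a history $z_k(0),\dots,z_k(t)$ has cavity probability
\begin{equation}
M_k^0(S,z_k(0))\prod_{s=1}^tM_k^s(z_k(s-1),z_k(s))\times
\begin{cases}p^{k\to i}(t),&z_k(t)=S,\\1,&\text{otherwise.}\end{cases}
\label{eq:history}
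\end{equation}

Let $\Gamma$ be either $\partial i$ or $\partial i\setminus j$. In the second case, give $j$ the status $S$ in $W_i^t$. For $z,z'\in\{S,A,B\}^\Gamma$ and $\sigma\in\{S,A,B\}$, set
\begin{align}
Y_0(z)&=P^i_S(0)\prod_{k\in\Gamma}M_k^0(S,z_k),\\
Y_{t+1}(z')&=\sum_zY_t(z)\,W_i^t(S|S,z)\prod_{k\in\Gamma}M_k^{t+1}(z_k,z'_k),
\label{eq:Y}\\
Z_\sigma(t+1)&=\sum_zY_t(z)\,W_i^t(\sigma|S,z)\prod_{k\in\Gamma:\,z_k=S}p^{k\to i}(t).
\end{align}
Insert~\eqref{eq:history} in Fact~\ref{fact:dbp} and sum over the neighbors' statuses one time step after another. This shows that $Z_\sigma(t+1)$ is the probability that $i$ is susceptible up to time $t$ and has status $\sigma$ at time $t+1$. For $\Gamma=\partial i\setminus j$, the probability refers to the cavity process $i\to j$.

For $\Gamma=\partial i\setminus j$ we thus obtain $p^{i\to j}(t+1)=Z_S(t+1)$ and $\mu_\sigma^{i\to j}(t+1)=Z_\sigma(t+1)$, where $\sigma\in\{A,B\}$. For $\Gamma=\partial i$ we obtain $P^i_S(t+1)=Z_S(t+1)$ and $P^i_\sigma(t+1)=P^i_\sigma(t)+Z_\sigma(t+1)$. The system is closed if all $Z(t+1)$ are computed before the tables $Y_{t+1}$.

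In Eq.~\eqref{eq:Y} the matrices $M_k^{t+1}$ can be applied one coordinate at a time, and each value of $W_i^t$ costs $O(d_i)$. Each of the $d_i+1$ tables at node $i$ therefore costs $O(d_i3^{d_i})$ per step.

\subsection{Proof of Theorem~\ref{thm:comp}(b)}

Finding the size of a maximum cut in a multigraph is NP-hard. The standard reduction from 3-SAT through not-all-equal satisfiability has linear size~\cite{Papadimitriou}. By the sparsification lemma~\cite{IPZ}, ETH therefore excludes time $2^{o(n)}M^{O(1)}$ for multigraphs with $n$ vertices and $M$ edges.

Given such a multigraph, take a star with a susceptible center $i$ and one leaf for each vertex. Each leaf starts in status $A$ or $B$ with probability $1/2$. Assign $3n$ time steps to each edge $uv$, so that $T=3nM$. During these steps leaves $u$ and $v$ transmit with probability $1/2$, and the other leaves do not transmit.

By Eq.~\eqref{eq:resample}, the center survives such a step with probability $1/4$ if $u$ and $v$ have the same status, and $1/3$ otherwise. Hence
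\begin{equation}
2^n4^TP^i_S(T)=\sum_{z\in\{A,B\}^n}\lambda^{\mathrm{cut}(z)},\qquad\lambda=(4/3)^{3n}>2^n.
\end{equation}
If the maximum cut has size $c$, this number lies in $[\lambda^c,\lambda^{c+1})$. Thus $P^i_S(T)$ determines $c$, and both claims follow since $N=n+1$.

\section{Lower Bound on the Number of Messages}
\label{app:messages}

\subsection{Rank of the Mixed Hessian}

The next fact is due to Abelson~\cite{Abelson}. We include a proof in the form that we need.

\begin{fact}
\label{fact:abelson}
Suppose that two sides hold vectors $x$ and $y$, and that a smooth scheme with $n$ messages lets the first side compute $\Phi(x,y)$ near a point. Then the matrix $(\partial^2\Phi/\partial x_a\partial y_b)$ has rank at most $n$ at that point.
\end{fact}

\emph{Proof.} Let $U$ be the space orthogonal to the partial gradients in $x$ of all message functions of the first side, taken at the given point. Define $U'$ in the same way for the second side. The codimensions of $U$ and $U'$ add up to at most $n$.

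For $u\in U$ and $u'\in U'$, run the scheme on $(x+su,y+s'u')$. By the chain rule and induction on $j$, the derivatives $\partial_sz_j$, $\partial_{s'}z_j$ and $\partial_s\partial_{s'}z_j$ all vanish at $s=s'=0$. The output depends on $s'$ only through the messages, so $\partial_s\partial_{s'}\Phi$ vanishes there too. The mixed Hessian thus vanishes as a bilinear form on $U\times U'$, which bounds its rank by $n$. \hfill$\square$

We will take $\Phi$ to be a sum of marginals on one side of the cut. It is a polynomial in all the parameters, where an initial law is parametrized by the probabilities of the nonempty statuses. A minor of its mixed Hessian that is nonzero at one point is nonzero somewhere in every nonempty open set. It therefore suffices to prove the rank bound at a single point, which may lie on the boundary of the parameter domain.

\subsection{Construction of the Tree}

Join the roots of two complete binary trees of depth $\ell$, called left and right. The joining edge is the cut. Fix a set $\mathcal B\subset(0,1)$ of $T+1$ numbers. In each binary tree choose $(T+1)^q\le2^\ell$ leaves, called \emph{ports}, and label them by the vectors in $\mathcal B^q$. Attach a new leaf, called a \emph{source}, to each port. The maximum degree is three.

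Allow process $a$ to be transmitted only to nodes of status $\{1,\dots,a-1\}$. Subject to this rule, choose the following time-independent probabilities. The source of a port labeled $\beta$ transmits $a$ to that port with probability $\beta_a$. Transmission has probability one toward the root in the left binary tree, from left to right across the cut, and away from the root in the right binary tree. All other transmissions have probability zero.

The source of the right port $\beta$ starts in status $[q]$ with probability $x_\beta$, and that of the left port $\gamma$ with probability $y_\gamma$. We then call the source \emph{active}. All other initial statuses are empty. Put
\begin{equation}
\Phi(x,y)=\sum_{\text{right ports }\beta}\ \sum_{t=0}^TP^{\beta}_{[q]}(t).
\end{equation}
The term of port $\beta$ depends only on $x_\beta$ and $y$, and it is affine in each variable. Let $f(\beta,\gamma)$ be its value when the only active sources are its own and that of the left port $\gamma$. Write $\emptyset$ in place of a label when the corresponding source is inactive as well. At $x=y=0$,
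\begin{equation}
\frac{\partial^2\Phi}{\partial x_\beta\,\partial y_\gamma}=f(\beta,\gamma)-f(\beta,\emptyset)-f(\emptyset,\gamma),
\end{equation}
because $f(\emptyset,\emptyset)=0$. The value $f(\emptyset,\gamma)$ is the same for all right ports, since they have equal depth. The last two terms thus change the rank by at most two. It remains to show that the matrix $f(\beta,\gamma)$ has rank at least $\binom{T-2\ell}{q}$.

\subsection{Computation of the Rank}

Let $\xi_a$ and $\zeta_a$ be independent geometric variables on $\{1,2,\dots\}$ with success probabilities $\beta_a$ and $\gamma_a$. The left port acquires process $a$ at time $t_a=\zeta_1+\dots+\zeta_a$. These times increase strictly, so each process advances one edge per step without being blocked. It reaches the parent of the right port at time $t_a+2\ell$.

The right port acquires process $a$ at time
\begin{equation}
s_a=\min(s_{a-1}+\xi_a,\ t_a+2\ell+1),\qquad s_0=0.
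\end{equation}
Here we used that $s_{a-1}\le t_a+2\ell$, so the port is ready for process $a$ when its parent obtains it. Solving the recursion gives
\begin{equation}
s_q=\min\Big(\xi_1+\dots+\xi_q,\ \min_{1\le a\le q}\big(t_a+2\ell+1+\xi_{a+1}+\dots+\xi_q\big)\Big).
\label{eq:sq}
\end{equation}
Thus $f(\beta,\gamma)=\Ex\,H(\xi,\zeta)$, where $H(\xi,\zeta)=\max(0,T+1-s_q)$.

The value of $H$ does not change if every coordinate of $\xi$ and $\zeta$ is truncated at $T+1$. Regard $H$ as a matrix with rows and columns indexed by $\{1,\dots,T+1\}^q$. Then $f=\Xi H\Xi^{\mathsf T}$, where $\Xi$ is the $q$th Kronecker power of the matrix with rows
\begin{equation}
\big(p,\ p(1-p),\ \dots,\ p(1-p)^{T-1},\ (1-p)^T\big),\qquad p\in\mathcal B.
\end{equation}
Taking tail sums of its columns turns this matrix into a Vandermonde matrix in the distinct numbers $1-p$. Hence $\Xi$ is invertible, and $f$ and $H$ have the same rank.

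For $1\le u_1<\dots<u_q\le T-2\ell$, let $\xi$ be the row with partial sums $\xi_1+\dots+\xi_a=u_a+2\ell$. Let $\xi'$ be obtained by adding one to $\xi_1$. For both rows, the inner minimum in Eq.~\eqref{eq:sq} equals $u_q+2\ell+1+\min_a(t_a-u_a)$. The first argument equals $u_q+2\ell$ for $\xi$, and $u_q+2\ell+1\le T+1$ for $\xi'$. Therefore
\begin{equation}
H(\xi,\zeta)-H(\xi',\zeta)=\ind[\,t_a\ge u_a\text{ for all }a\,].
\end{equation}
Restrict to the columns with $1\le t_1<\dots<t_q\le T-2\ell$. In lexicographic order, these row differences form a triangular matrix of size $\binom{T-2\ell}{q}$ with ones on the diagonal. Together with Fact~\ref{fact:abelson}, this proves Theorem~\ref{thm:messages}.

\section{Lower Bound on the Running Time}
\label{app:seth}

We may assume $\varepsilon\le1$. Take a CNF formula with $M\ge1$ clauses and $n$ variables, padded so that $q$ divides $n$. As in Williams's reduction to orthogonal vectors~\cite{Williams}, split the variables into blocks, here $q$ blocks of equal size. Put $L=2^{n/q}$ and $T=qL$, and identify the assignments of each block with $0,\dots,L-1$. Let $u_{ka}(s)=1$ if assignment $s$ of block $a$ satisfies clause $k$, and $u_{ka}(s)=0$ otherwise. Set $u_{ka}(-1)=0$ and $\rho=1-1/(2T)$.

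\subsection{Construction of the Star}

Write $(a,s)$ for the step that starts at time $(a-1)L+s$, where $a\in[q]$ and $0\le s<L$. The center $i$ starts with the empty status and never transmits. It has $M+1$ leaves.

One leaf starts in status $\{1,\dots,q-1\}$. At step $(a,s)$ with $a<q$, it transmits process $a$ with probability $1/(L-s)$, whatever other processes the center carries. It transmits nothing else. The center therefore acquires process $a$ during step $(a,X_a)$, where $X_1,\dots,X_{q-1}$ are independent and uniform on $\{0,\dots,L-1\}$.

The leaf of clause $k$ starts in status $\{q\}$ with probability $p$, and is empty otherwise. If it carries process $q$, it transmits it at step $(a,s)$ with probability $1-\rho^r$, where
\begin{equation}
r=\begin{cases}1+u_{ka}(s)-u_{ka}(s-1),&\text{if the center does not carry }a,\\1,&\text{if the center carries }a.\end{cases}
\end{equation}
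Since $r\in\{0,1,2\}$, these are valid probabilities of $O(\log T)$ bits.

Fix an assignment $x$ of the last block, and let $t=(q-1)L+x+1$. Condition on $X_1,\dots,X_{q-1}$ and follow the history in which the center does not acquire $q$ by time $t$. For $a<q$, the center lacks process $a$ at the start of step $(a,s)$ exactly when $s\le X_a$. The exponents $r$ of leaf $k$ therefore telescope to $t+\nu_k$, where
\begin{equation}
\nu_k=u_{k1}(X_1)+\dots+u_{k,q-1}(X_{q-1})+u_{kq}(x)
\end{equation}
is the number of blocks that satisfy clause $k$. Averaging over the independent initial statuses of the leaves gives
\begin{equation}
\Pi_x(p):=\Prob\big(q\notin\sigma_i(t)\big)=\Ex\prod_{k=1}^M\big(1-p+p\,\rho^{\,t+\nu_k}\big).
\end{equation}
This is a polynomial in $p$ of degree at most $M$. For $p\in[0,1]$ it is a sum of $2^{q-1}$ marginals of the center.

\subsection{Deciding Satisfiability}

Evaluate the polynomial at $p_x=1/(1-\rho^t)$. Since $1/2\le\rho^t\le\rho$, we have $2\le p_x\le2T$ and $p_x\rho^t\ge1$. Moreover,
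\begin{equation}
\Pi_x(p_x)=(-p_x\rho^t)^M\;\Ex\prod_{k=1}^M\big(1-\rho^{\nu_k}\big).
\end{equation}
The product is zero if $(X_1,\dots,X_{q-1},x)$ violates a clause, and at least $(2T)^{-M}$ otherwise. Hence $\Pi_x(p_x)=0$ if $x$ has no satisfying extension, and $|\Pi_x(p_x)|\ge2^{-n}(2T)^{-M}$ if it has one.

Run the supposed algorithm on the $M+1$ stars with $p=0,1/M,\dots,1$. Each run gives $\Pi_x(p)$ for all $x$. The Lagrange basis polynomials for these points have modulus at most $(2TM)^M$ at $p_x$. Interpolation therefore determines $\Pi_x(p_x)$ with error at most $(M+1)(2TM)^M2^{q-1-b}$.

A precision $b=O(n+M\log(MT))$ suffices to separate the two cases, and it also bounds the length of the parameters. For each $x$, the number $p_x$ and the interpolation weights can be computed to the required $O(b)$ bits in time $(n+M)^{O(1)}$, using repeated squaring for $\rho^t$.

Building the stars and interpolating take time $T(n+M)^{O(1)}$. As $q-\varepsilon\ge1$, satisfiability is decided in total time
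\begin{equation}
T^{q-\varepsilon}(n+M)^{O(1)}=2^{(1-\varepsilon/q)n}(n+M)^{O(1)},
\end{equation}
whatever the width of the clauses. This contradicts SETH and proves Theorem~\ref{thm:seth}.

\end{document}
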